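# Exact Decoupling of Any Number of Moments, and a Classification of the Global Features that Can Be Decoupled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global features of a signal are decoupled when their gradients are mutually orthogonal. Nested Normalization decouples the sample moments exactly up to order four, and only approximately beyond. We introduce a different normalization, which fixes the weights of a Gauss quadrature rule. It gives any number of real-analytic features with exactly orthonormal gradients. They are defined by the same equations for all signal sizes, and they agree to first order with the moments at a reference distribution. Their domain can be made to contain any compact family of smooth positive densities. The method also decouples any number of autocorrelations of a 1-D signal. We then prove a converse. Averages of local polynomials admit a size-independent decoupling that satisfies the Frobenius condition in exactly three cases: they are marginal, they are quadratic and generated by a single filter, or they add only one feature to the mean and the energy.

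## 1 Introduction

Many descriptors of images and sounds are averages of local measurements: moments, correlations, or energies of filter outputs [2]. Such descriptors interfere with one another for purely algebraic reasons. If we move a signal along the gradient of its skewness, its kurtosis generally changes too. The same happens to the correlation at lag two when we adjust the correlation at lag one.

Martínez-Enríquez, González and Portilla [1] proposed to replace the given features by similar ones with mutually orthogonal gradients. Their Nested Normalization (NeN) method recovers the mean, variance and skewness, and adds a fourth feature, the orthokurtosis. There the exact construction ends, because the new gradients violate the Frobenius condition. For filter banks the method is in general only approximate. In their most favorable scenario the output gradients are orthogonal and also satisfy the Frobenius condition, and their example of it is the first three moments. They leave open non-hierarchical decoupling and the treatment of neural network features.

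This raises two questions. Does the limit of four moments belong to the problem or to the method? And which sets of features can reach the favorable scenario, by any method?

Here we answer both. The limit belongs to the method. We write the signal as a polynomial function of a normalized signal whose Gauss quadrature rule has prescribed weights. The values of that polynomial at the quadrature nodes turn out to have exactly orthogonal gradients, and there can be as many of them as we wish. The construction covers marginal moments and one-dimensional families of filter energies. We prove that, apart from ordinary standardization, there are no other cases (Theorem 2.1).

Some decoupled families were already known. The sample L-moments [3] have orthogonal gradients, but they are not differentiable where two samples tie. The critical values of $\prod_n(z-x_n)$ have orthogonal gradients [4], but they describe the $N-1$ gaps of the sample and do not resemble moments. Polynomial tone curves are classical in simulation [5].

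Geometrically, we construct submanifolds with flat normal bundle; see [6], [7] for general constructions in a fixed dimension. The idea of treating quadrature nodes as extra samples of negative weight was suggested by the logarithmic potentials with signed weights in [4], [8]. Our obstruction for images is related to Voiculescu's observation that commuting pairs of operators are more rigid under perturbation than single operators [9].

Section 2 gives the definitions and the classification theorem. Section 3 presents the method, and Section 4 applies it to the two study cases of [1]. Section 5 proves the converse. Section 6 draws a statistical consequence, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Complete Decoupling of Global Features

### 2.1 Preliminary concepts

#### 2.1.1 Pooled features

A signal is a vector $x\in\mathbb R^N$ indexed by $(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$, and extended periodically to $\mathbb Z^d$. Shifts are written $(S^kx)_j=x_{j+k}$. Gradients and Hessians refer to the inner product $\langle u,v\rangle=\frac1N\sum_ku_kv_k$. The *mean* is $\bar x=\langle x,1\rangle$ and the *energy* is $\langle x,x\rangle$.

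A *pooled feature* is an average
$$f(x)=\frac1N\sum_k\phi(S^kx),$$
where $\phi$ depends on finitely many samples. It is called polynomial or analytic when $\phi$ is. Moments and cross-moments of finitely supported filters are polynomial. The globally averaged channels of a convolutional network with analytic activations are analytic.

The gradient of $f$ has entries $g(S^kx)$, where $g=\sum_j(\partial_j\phi)\circ S^{-j}$. We call $g$ the *gradient field* of $f$. It does not depend on $N$, and it determines $f$ up to a constant.

#### 2.1.2 Statistics

As a reference we fix a white noise $\mathbb P$. Its samples are i.i.d., with zero mean, unit variance, and a density that is supported on a compact interval $I_0$ and bounded below there. Let $\mathbb P_x=\frac1N\sum_k\delta_{S^kx}$. A property holds *near white noise* if it holds for all signals, of every size, that take values in the interior of $I_0$ and have $\mathbb P_x$ in some weak neighborhood of $\mathbb P$.

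The orthokurtosis is defined by solving an equation, and we allow the same. A *statistic* is a function $T(x)=\chi(\theta(x))$, where $\chi$ is smooth and $\theta(x)\in\mathbb R^r$ is the solution near a point $\theta_0$ of $r$ equations
$$\Psi(x,\theta):=\frac1N\sum_k\psi(S^kx,\theta)=0,\qquad \psi(x,\theta)=\psi_0(x,\theta)+x_0\sum_{j\in\mathbb Z^d}c_j(\theta)x_j .$$
Here $\psi_0$ is smooth and depends on finitely many samples, and $\theta\mapsto c(\theta)$ is smooth with values in $\ell^1$. We require that $\int\psi(\cdot,\theta_0)\,d\mathbb P=0$ and that $\int\partial_\theta\psi(\cdot,\theta_0)\,d\mathbb P$ be invertible.

By the implicit function theorem, $T$ is defined and smooth near white noise, and
$$\nabla T=\lambda\cdot\nabla\Psi(x,\theta),\qquad \lambda=-\chi'(\theta)(\partial_\theta\Psi)^{-1}. \tag{1}$$
So $\nabla T$ is given by a field that depends continuously on $\mathbb P_x$. We write $\nabla_0T$ for this field at $\mathbb P$.

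Statistics include all smooth functions of finitely many smooth pooled features. They also include the orthokurtosis and the normalized filter energies of [1], with white noise as their reference.

#### 2.1.3 Complete decoupling

Let $f_1,\dots,f_M$ be pooled features with linearly independent gradient fields. A *complete decoupling* of them is a set of statistics $T_1,\dots,T_M$ such that:

- **D1.** The gradients $\nabla T_i$ are mutually orthogonal near white noise.
- **D2.** They satisfy the Frobenius condition there: their Lie brackets lie in their span.
- **D3.** The fields $\nabla_0T_i$ span the same space as the gradient fields of the $f_i$.

D2 makes normalization and feature transfer independent of the integration path [1]. D3 says that, to first order at the reference, the $T_i$ are an invertible affine recombination of the $f_i$. No hierarchy is imposed.

### 2.2 The classification

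**Theorem 2.1.** *Polynomial pooled features $f_1,\dots,f_M$ with linearly independent gradient fields admit a complete decoupling if and only if, up to additive constants, one of the following holds.*

*(a) Each $f_i$ is the average of a polynomial in a single sample.*

*(b) There is one symmetric, finitely supported convolution $A$ such that each $f_i$ has the form $\beta_i\bar x+\langle r_i(A)x,x\rangle$, with $\beta_i\in\mathbb R$ and $r_i$ a polynomial.*

*(c) The $f_i$ lie in the span of the mean, the energy and one further feature.*

*In cases (a) and (b) the gradients can be made orthonormal, with commuting straight-line flows. The "only if" part also holds for analytic pooled features.*

For $d=1$, every set of features of degree at most two satisfies (b), with $A$ the convolution of symbol $\cos\xi$.

### 2.3 Motivating example: three moments

Suppose that
$$x=m+aw+c(w^2-1),$$
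where $w$ has moments $0,1,0$ of orders one to three. Let $k$ be the fourth moment of $w$. The vectors $1,w,w^2-1$ are orthogonal, and any admissible variation $\dot w$ is orthogonal to all three. Hence
$$\langle\dot x,1\rangle=\dot m,\qquad\langle\dot x,w\rangle=\dot a,\qquad\langle\dot x,w^2-1\rangle=\dot c\,(k-1)+\tfrac12c\,\dot k .$$
So $m$, $a$ and $c\sqrt{k-1}$ have orthonormal gradients.

Following NeN, one would next fix the fourth moment of $w$. But zero skewness also means that the two-point Gauss rule of $w$ has equal weights. This second reading is the one that extends to all orders.

## 3 The Gauss Normalization Method

### 3.1 Normalization equations

Let $\nu$ be a probability measure whose support is a compact interval $I$. We assume that, for some $c,\beta>0$,
$$\nu(J)\ge c|J|^\beta\quad\text{for every interval }J\subset I. \tag{2}$$
Let $P_m$ denote the polynomials of degree at most $m$, and let $p_0,p_1,\dots$ be the orthonormal polynomials of $\nu$.

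Fix $L\ge1$. The Gauss rule of $\nu$ has as nodes the zeros $t_1,\dots,t_L\in I$ of $p_L$, and it has positive weights $b_l$. Its error
$$e(p)=\int p\,d\nu-\sum_lb_l\,p(t_l)$$
vanishes on $P_{2L-1}$ [10]. Thus, for $p,q\in P_L$, the number $e(pq)$ depends only on the coefficients of $t^L$ in $p$ and $q$.

We treat two cases together. In both, the unknowns are $X\in P_L$ and $y\in\mathbb R^L$, and the *normalized signal* $w$ is defined by $x=X\cdot w$.

**Marginal case.** Here $p\cdot w=p(w)$, sample by sample, and $\mu_x=\frac1N\sum_k\delta_{x_k}$. With $\mu=\mu_x$, the equations are
$$\int p\circ X^{-1}\,d\mu=\sum_lb_l\,p(y_l)+e(p),\qquad p\in P_{2L+1}. \tag{3}$$
The left side is $\langle p(w),1\rangle$. Degrees up to $2L-1$ say that the Gauss rule of $w$ has the weights $b_l$, at nodes $y_l$. The last two degrees fix the scale and origin of $w$. We set $y_l^{\rm ref}=t_l$.

**Spectral case.** Here $A$ is a symmetric matrix with spectrum in $I$, and $p\cdot w=p(A)w$. The measure $\mu_x$ is defined by $\int p\,d\mu_x=\langle p(A)x,x\rangle$. With $\mu=\mu_x$, the equations are
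$$\int p\,X^{-2}\,d\mu=\sum_lb_l\,y_l^2\,p(t_l)+e(p),\qquad p\in P_{2L}. \tag{4}$$
The left side is $\langle p(A)w,w\rangle$. We set $y_l^{\rm ref}=1$.

Each system has $2L+1$ unknowns and $2L+1$ equations, since constants satisfy (3) automatically. We call a solution *regular* if the Jacobian in $(X,y)$ is invertible and, in addition:

- in the marginal case, the $y_l$ are distinct and $X'>0$ on an open interval whose image contains the support of $\mu$ (this fixes the branch $X^{-1}$);
- in the spectral case, the $y_l$ are nonzero and $X>0$ on $I$.

A regular solution continues analytically to nearby signals.

### 3.2 Analysis

For $p\in P_L$, let $\hat p\in P_L$ be the polynomial with the same coefficient of $t^L$ as $p$ and with
$$\hat p(t_l)=p(y_l)\quad\text{(marginal case)},\qquad \hat p(t_l)=y_l\,p(t_l)\quad\text{(spectral case)}.$$
At a regular solution, $p\mapsto\hat p$ is a linear bijection. The new features are
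$$T_k(x)=\int\hat X\,p_k\,d\nu,\qquad k=0,\dots,L. \tag{5}$$

**Proposition 3.1.** *On a branch of regular solutions, $\nabla T_k=q_k\cdot w$, where $q_k\in P_L$ is defined by $\hat q_k=p_k$. These gradients are orthonormal, and each is constant along the flow of every one of them. In particular their flows are straight lines and commute.*

*Proof.* For $p,q\in P_L$ we have $e(pq)=e(\hat p\hat q)$. Applying (3) or (4) to $pq$ gives
$$\langle p\cdot w,\,q\cdot w\rangle=\sum_lb_l\,\hat p(t_l)\hat q(t_l)+e(\hat p\hat q)=\int\hat p\,\hat q\,d\nu. \tag{6}$$

Now let $x$ vary with a parameter $s$, and fix $q\in P_L$. In the marginal case $\dot x=\dot X(w)+X'(w)\dot w$. Differentiate (3) for a fixed $p$, and then choose $p$ with $p'=X'q$. This gives
$$\langle X'(w)\dot w,\,q(w)\rangle=\sum_lb_l\,X'(y_l)\,\dot y_l\,q(y_l).$$
Adding (3) for $p=\dot Xq$, we obtain
$$\langle\dot x,q(w)\rangle=\sum_lb_l\big(\dot X(y_l)+X'(y_l)\dot y_l\big)\,q(y_l)+e(\dot Xq).$$

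In the spectral case $\dot x=\dot X(A)w+X(A)\dot w$. Use the derivative of (4) with $p=Xq$, and (4) itself with $p=\dot Xq$. This gives
$$\langle\dot x,q(A)w\rangle=\sum_lb_l\big(y_l\dot X(t_l)+\dot y_lX(t_l)\big)\,y_l\,q(t_l)+e(\dot Xq).$$

In both formulas the bracket equals $\frac{d}{ds}\hat X(t_l)$. Also, $\dot X$ and $\frac{d}{ds}\hat X$ have the same coefficient of $t^L$. Hence
$$\langle\dot x,\,q\cdot w\rangle=\int\frac{d\hat X}{ds}\,\hat q\,d\nu .$$
Taking $q=q_k$ gives $\nabla T_k=q_k\cdot w$, and (6) gives orthonormality.

Finally, $x+s\,q_k\cdot w=(X+sq_k)\cdot w$. So $(X+sq_k,y)$ solves the equations for this signal, with the same $w$ and $y$. By local uniqueness, no gradient changes along this line. ∎

### 3.3 Domain and feature transfer

The equations can be solved far from the reference. To a function $Q\in C^\infty(I)$ we associate a measure $\mu_Q$, and we choose a distance between measures, as follows.

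- **Marginal case.** We require $Q'>0$ and let $\mu_Q$ be the image of $\nu$ under $Q$. The distance is the supremum distance between quantile functions.
- **Spectral case.** We require $Q>0$ and let $\mu_Q=Q^2\nu$. The distance is the norm dual to $C^1(I)$.

We write $\|\cdot\|$ for the supremum norm on $I$.

**Theorem 3.2.** *Let $\mathcal Q\subset C^\infty(I)$ be a compact set of such functions. There are constants $C<C'$ such that the following holds for all large $L$.*

*(i) Equations (3), respectively (4), have a single-valued continuous branch of regular solutions on the set of measures at distance less than $L^{-C}$ from $\{\mu_Q:Q\in\mathcal Q\}$. Hence $T_0,\dots,T_L$ are real-analytic and have orthonormal gradients at every signal, of every size, whose measure lies in this set.*

*(ii) At $\mu_Q$ we have $\|\hat X-Q\|\le C_sL^{-s}$ for every $s$. If $Q\in P_L$, then $X=Q$ and $y=y^{\rm ref}$.*

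*(iii) Let two signals $x,x^*$ have measures within $L^{-C'}$ of the family. Then the signal*
$$\sum_kT_k(x^*)\,q_k\cdot w,$$
*with $q_k$ and $w$ computed from $x$, has the same features as $x^*$ and the same normalized signal as $x$.*

The proof is in Appendix A. Part (iii) transfers all the features at once, with no differential equation to integrate.

> **Algorithm 1: Gauss normalization**
> 1. Compute the $L$-point Gauss rule of the reference $\nu$.
> 2. Solve (3) or (4) for $(X,y)$, starting from $y^{\rm ref}$ and a polynomial approximation of a $Q$ with $\mu_Q$ close to $\mu_x$.
> 3. *Analysis:* return the coefficients (5).
> 4. *Transfer:* to impose values $v_0,\dots,v_L$, return $\big(\sum_kv_kq_k\big)\cdot w$.

## 4 Two Study Cases

This section proves the "if" part of Theorem 2.1.

### 4.1 Marginal moments

Let $\nu$ be the law of one white noise sample, so that $p_0=1$ and $p_1=t$. Let $\mathcal Q$ contain $Q(t)=t$. Equations (3) have the form required in Section 2.1.2. At white noise their solution is $X=t$, $y=y^{\rm ref}$, and it is regular. So the $T_k$ are statistics, and $\nabla_0T_k=p_k(x_0)$.

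For features as in (a), take $L$ large enough that their gradient fields lie in the span of these fields. Choose any orthonormal basis of the span of the gradient fields, and form the same linear combinations of the $T_k$. The resulting gradients are orthonormal and commute, and D3 holds. This proves case (a). A Gram–Schmidt basis follows a given order, while symmetric orthonormalization gives a decoupling that privileges no order.

The classical mean and variance can be kept. By (6), $T_0=\bar x$ and $\sum_kT_k^2=\langle x,x\rangle$. Define
$$\hat f_1=T_0,\qquad\hat f_2=\sum_{k=1}^LT_k^2,\qquad\hat f_{k+1}=\frac{T_k}{\sqrt{T_1^2+\dots+T_{k-1}^2}}\quad(2\le k\le L).$$
These are $T_0$ together with hyperspherical coordinates on the half-space $T_1>0$, so their gradients are orthogonal. Replacing $x$ by $ax+b$ replaces $\hat X$ by $a\hat X+b$. Therefore $\hat f_3,\dots,\hat f_{L+1}$ are invariant under changes of location and scale. At the reference, $\nabla\hat f_{k+1}=p_k(x)$, which is the direction NeN assigns to the moment of order $k+1$.

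For uniform $\nu$, the measures $\mu_Q$ are exactly the laws with a smooth positive density on a compact interval. Samples from any member of the chosen family lie in the domain with probability tending to one. By Theorem 3.2(ii), the values $T_k(\mu_Q)$ tend to the normalized L-moments as $L\to\infty$. Unlike the sample L-moments, the $T_k$ are analytic across ties.

**Implicit equations are necessary.** Suppose that decoupled features with nonzero gradients are smooth functions of finitely many moments $m_j$. On some open set their gradients are polynomials of constant degrees $d_i$, so the $i$-th feature depends only on $m_1,\dots,m_{d_i+1}$. If $d_i,d_j\ge2$, the inner product of the two gradients has nonzero derivative in $m_{d_i+d_j}$. So at most one $d_i$ exceeds one, and there are at most three features.

**Orthonormal gradients require a restricted domain.** A smooth function with unit gradient has straight gradient lines. If it is permutation invariant, those lines cannot create a tie. If it is defined on all of $\mathbb R^N$, its gradient must therefore be the constant vector $\pm1$.

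### 4.2 Second-order moments at the output of a set of filters

Let $A$ be as in (b), with symbol $\tau(\xi)$. If $\tau$ is constant we are in case (a). Otherwise let $\nu$ be the image under $\tau$ of the uniform measure on frequencies. This is the spectral measure of white noise. It satisfies (2) because $\tau$ is Lipschitz. Let $\mathcal Q$ contain $Q=1$.

Apply the spectral construction to $x-\bar x$. Then $w$ and all the gradients have zero mean, so we can add $\bar x$ to the family and keep the gradients orthonormal and commuting.

The left side of (4) becomes
$$\langle h(A)x,x\rangle-h(\tau(0))\,\bar x^2,\qquad h=p/X^2 .$$
The symbol $h\circ\tau$ is analytic, so its kernel is summable and depends smoothly on $X$. Thus the $T_k$ are statistics, with $\theta=(\bar x,X,y)$, and $\nabla_0T_k$ is the field of $p_k(A)x$. Taking linear combinations as in Section 4.1 proves case (b).

For $d=1$ and $\tau=\cos\xi$, the domain can contain any compact family of smooth positive power spectra.

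### 4.3 The remaining case

Case (c) is the standardization used in [1]. Let $E$ be the span of the gradient fields, and let $E_0=E\cap\operatorname{span}(1,x_0)$. If $E=E_0$ we are in case (a). Otherwise $E$ is spanned by $E_0$ and the gradient field of one feature $f$.

The space $E_0$ is spanned by the gradient fields of one of four decoupled sets: the empty set; the mean; $\langle x-c,x-c\rangle$ for a constant $c$; or the mean and variance. Its vector fields generate a group of similarities $x\mapsto ax+b$. Let $\hat x$ be the point of the orbit of $x$ at which that set takes its white noise values, and put $T=f(\hat x)$.

The statistic $T$ is invariant under the group. So $\nabla T$ is orthogonal to $E_0$, and its bracket with any field of $E_0$ is a multiple of $\nabla T$. By the chain rule, $\nabla_0T$ differs from the gradient field of $f$ by an element of $E_0$. Hence D1–D3 hold.

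## 5 Obstructions to Decoupling

We now prove the "only if" part. Let $T_1,\dots,T_M$ be a complete decoupling of analytic pooled features. After a linear change of the $f_i$, we may assume that $\nabla_0T_i$ is the gradient field $g_i$ of $f_i$. The Hessian of $f_i$ acts on $L^2(\mathbb P)$ by
$$D_iu=\sum_j(\partial_jg_i)\;u\circ S^j .$$

### 5.1 From finite signals to commuting operators

**Proposition 5.1.** *There are commuting bounded self-adjoint operators $H_1,\dots,H_M$ on $L^2(\mathbb P)$ such that each $H_i-D_i$ has finite rank and $H_ig_j=0$ for all $i,j$. Moreover, the $D_i$ commute.*

*Proof.* Fix a size $N$. Write $v_i=\nabla T_i$ and $G_i=\nabla^2T_i$, and let $\Pi$ be the projection onto the orthogonal complement of the $v_i$.

For $i\ne j$, differentiating D1 gives $G_iv_j+G_jv_i=0$, while D2 gives $\Pi(G_iv_j-G_jv_i)=0$. So $\Pi G_iv_j=0$. On a common level set of the $T_i$, the unit normals $n_i=v_i/|v_i|$ therefore satisfy
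$$\langle dn_i,n_j\rangle=0,\qquad dn_i(u)=\Pi G_iu/|v_i| .$$
The exterior derivative of the first identity says that $\langle dn_i(u),dn_j(u')\rangle$ is symmetric in the tangent vectors $u,u'$. Hence the matrices $\Pi G_i\Pi$ commute. (This is the Ricci equation.)

Next let $\mathcal C$ be the space of continuous functions on $I_0^{\mathbb Z^d}$. Each $u\in\mathcal C$ gives a vector $u^x=(u(S^kx))_k$, and $\langle u^x,v^x\rangle=\int uv\,d\mathbb P_x$.

Differentiate (1). The Hessian $G_i$ equals $\lambda\cdot\nabla^2\Psi$ plus a fixed number of rank-one terms. These terms are built from the components of $\nabla\Psi$ and $\nabla\partial_\theta\Psi$, with coefficients that are continuous in $\mathbb P_x$. The projection $\Pi$ differs from the identity by terms of the same kind.

Therefore $\Pi G_i\Pi\,u^x=(H_i^xu)^x$ for uniformly bounded operators $H_i^x$ on $\mathcal C$. As $\mathbb P_x\to\mathbb P$, they converge strongly to an operator $H_i$. It is the sum of $D_i$ and a finite-rank operator that is bounded on $L^2(\mathbb P)$. Signals with $\mathbb P_x\to\mathbb P$ exist by the law of large numbers. Symmetry, commutation and the identities $\Pi G_i\Pi v_j=0$ all pass to the limit. This proves the first claim.

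It follows that $[D_i,D_j]$ has finite rank. This commutator is a finite sum $u\mapsto\sum_ka_k\,u\circ S^k$, where each $a_k$ depends on finitely many samples. Apply it to the orthonormal functions $u=x_m$. For large $|m|$, independence shows that the image has squared norm $\sum_k\int a_k^2\,d\mathbb P$. By finite rank this tends to zero, so every $a_k$ vanishes. ∎

### 5.2 The two obstructions

The first obstruction is algebraic. It is proved in Appendix B.

**Proposition 5.2.** *If analytic pooled features have commuting Hessians, then they satisfy (a) or (c), with analytic in place of polynomial functions, or all their Hessians are constant.*

Constant Hessians are convolutions, which always commute. For them there is a second obstruction, proved in Appendix C.

**Proposition 5.3.** *Let $(D_1,D_2)$ and $(H_1,H_2)$ be commuting pairs of bounded self-adjoint operators on a real Hilbert space $\mathcal H$, with each $H_i-D_i$ of finite rank. Suppose that $D_1,D_2$ preserve a closed subspace $\mathcal H_0$ of codimension one on which $p(D_1,D_2)$ is injective for every nonzero polynomial $p$. Then $\dim(\ker H_1\cap\ker H_2)\le1$.*

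*End of the proof of Theorem 2.1.* By Propositions 5.1 and 5.2, we may assume that each $D_i$ is a convolution. Its symbol $\sigma_i(\xi)$ is a real even trigonometric polynomial.

Suppose that $\sigma_1$ and $\sigma_2$ are algebraically independent. Let $\mathcal H_0\subset L^2(\mathbb P)$ consist of the functions with zero expectation. The nonconstant products of orthonormal polynomials in distinct samples form an orthonormal basis of $\mathcal H_0$, and the shifts permute this basis freely. So $\mathcal H_0$ is a sum of copies of $\ell^2(\mathbb Z^d)$.

On each copy, $p(D_1,D_2)$ is the convolution with symbol $p(\sigma_1,\sigma_2)$. For $p\ne0$ this symbol is nonzero almost everywhere, so Proposition 5.3 applies. But $H_1$ and $H_2$ annihilate the independent functions $g_1$ and $g_2$, which is a contradiction.

Thus the $\sigma_i$ are pairwise algebraically dependent. By Appendix D they are polynomials in a single real even trigonometric polynomial. This is (b). ∎

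### 5.3 A summary of scenarios

| Features | Complete decoupling | Reason |
|---|---|---|
| Marginal moments of any orders | Yes | (a) |
| Autocorrelations or filter energies in 1-D | Yes | (b) |
| Energies of image filters that are polynomials in the discrete Laplacian | Yes | (b) |
| Mean, energy and one other feature | Yes | (c) |
| Third moment and lag-one correlation | No | Prop. 5.2 |
| Second and fourth moments at the output of a filter with at least two taps | No | Prop. 5.2 |
| Horizontal and vertical lag-one correlations of an image | No | Prop. 5.3 |

## 6 Exact Decoupling and De-Correlation

One aim of decoupling in [1] is to obtain uncorrelated sampling fluctuations. Orthogonal gradients do not guarantee this for i.i.d. data: the sample mean and variance of a skewed law are correlated. The spectral equations (4) do achieve it, when they are applied to the empirical distribution of the data.

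**Corollary 6.1.** *Let $T=(T_0,\dots,T_L)$ be given by the spectral case of Theorem 3.2, with $1\in\mathcal Q$. Put $U_k=T_k/(1+T_0)$ for $1\le k\le L$. Let $\mu$ be any probability measure in the domain, and let $\mu_N$ be the empirical law of $N$ independent draws from it. Then*
$$\sqrt N\,\big(U(\mu_N)-U(\mu)\big)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{\mathrm{Id}}{4(1+T_0(\mu))^2}\Big).$$
*At $\mu=\nu$ the influence function of $U_k$ is $p_k/4$. So there $U$ is equivalent, to first order, to the first $L$ sample moments.*

*Proof.* Differentiate (4) along a variation $\dot\mu$, and take $p=Xq_k$. As in Proposition 3.1, this gives
$$\dot T_k=\int\varphi_k\,d\dot\mu,\qquad\varphi_k=\frac{q_k}{2X}.$$
Identity (6) reads $\int pq\,X^{-2}d\mu=\int\hat p\hat q\,d\nu$. It yields
$$\int\varphi_j\varphi_k\,d\mu=\frac{\delta_{jk}}4,\qquad\int\varphi_k\,d\mu=\frac{T_k}2,\qquad |T|^2=1 .$$
The equations are smooth, finite in number, and have an invertible Jacobian. So the central limit theorem for estimating equations applies [11, Ch. 5], and $T(\mu_N)$ has limiting covariance $\frac14(\mathrm{Id}-TT^{\top})$. Finally, $U$ is the stereographic projection of the unit sphere, which is conformal with factor $1/(1+T_0)$. At $\nu$ we have $X=1$, $q_k=p_k$ and $T=(1,0,\dots,0)$. ∎

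## 7 Conclusions and Future Work

Any number of marginal moments, or of 1-D filter energies, can be decoupled exactly and without a hierarchy, by analytic features that do not depend on the signal size. Theorem 2.1 also shows where complete decoupling ends. For oriented filter banks, for higher moments of filter outputs, and for analytic convolutional networks, one of D1–D3 must in general be given up.

The results have limits. The new features match the moments to first order at the reference, whereas NeN matches them on its whole reference manifolds. They keep the sample mean and variance, but not the sample skewness. Their domain is a neighborhood of a prescribed family of distributions, and we have not tested them numerically. The impossibility statement concerns statistics defined by finitely many equations, and it uses the Frobenius condition. How many general features can satisfy D1 and D3 alone remains open.

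## Appendix A: Solving the Normalization Equations

We prove Theorem 3.2. Call a quantity *moderate* if it is at most $L^K$ for large $L$, where $K$ depends only on $\nu$ and $\mathcal Q$.

Markov's inequality states that $\|p'\|\le2m^2\|p\|/|I|$ for $p\in P_m$. Together with Taylor's formula and (2), it gives two facts for $p\in P_{2L+1}$:

- Any fixed derivative of $p$ is bounded by a moderate multiple of $\|p\|$ on the complex $L^{-2}$-neighborhood of $I$.
- $\|p\|$ is bounded by a moderate multiple of $\|p\|_{L^2(\nu)}$.

Let $\ell_l\in P_{L-1}$ be the Lagrange polynomials of the nodes. Since $b_l=\int\ell_l^2\,d\nu\le1$ and $\ell_l(t_l)=1$, the numbers $\|\ell_l\|$ and $1/b_l$ are moderate. So are $\|p_L\|$ and the inverse distances between nodes.

By Jackson's theorem, each $Q\in\mathcal Q$ has an approximation $X_Q\in P_L$ with $\|Q-X_Q\|_{C^1}\le C_sL^{-s}$ for all $s$. If $Q\in P_L$ we take $X_Q=Q$. Put $W=X_Q'$ in the marginal case and $W=X_Q$ in the spectral case. For large $L$, the polynomial $W$ lies between two positive constants on $I$.

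Let $\Gamma$ be the curve at distance $\epsilon=c_0L^{-2}$ from $I$. We choose $c_0$ so small that $\operatorname{Re}W$ is bounded below by a positive constant on and inside $\Gamma$.

### A.1 Inverting the linearization

The following lemma is an explicit inversion of Wiener–Hopf type.

**Lemma A.1.** *For each $t_0\in I$ there is $r\in P_L$, with $\|r\|$ moderate, such that*
$$\int\frac{p_L\,r\,u}{W}\,d\nu=\frac{u(t_0)}{W(t_0)}\qquad\text{for all }u\in P_L.$$

*Proof.* Let $R(z)=\int\frac{p_L(t)}{z-t}\,d\nu(t)$. By orthogonality,
$$p_L(z)R(z)=\int\frac{p_L(t)^2}{z-t}\,d\nu(t).$$
For $z$ at distance $\delta>0$ from $I$, the segment $z-I$ lies in a half-plane at distance $\delta$ from the origin. So the right side has modulus at least $\delta/(|I|+\delta)^2$. Hence $R$ has no zeros off $I$, it has exact order $z^{-L-1}$ at infinity, and $1/|R|$ is moderate on $\Gamma$.

Consider
$$h(z)=\frac1{W(z)R(z)(z-t_0)} .$$
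Off $I$, its only finite poles are the zeros of $W$. At infinity it grows like $z^{L-\deg W}$. Subtracting its principal parts and its polynomial part gives $h=r/W+h_-$, where $r\in P_L$ is real and $h_-$ is holomorphic off $I$ with $h_-=O(1/z)$.

Since $uRh_-=O(z^{-2})$, its integral over $\Gamma$ vanishes. Therefore
$$\int\frac{p_L\,r\,u}{W}\,d\nu=\frac1{2\pi i}\oint_\Gamma uR\,\frac rW\,dz=\frac1{2\pi i}\oint_\Gamma uRh\,dz=\frac{u(t_0)}{W(t_0)} .$$
For $t\in I$ we also have
$$\frac{r(t)}{W(t)}=\frac1{2\pi i}\oint_\Gamma\frac{h(z)}{z-t}\,dz,$$
which shows that $\|r\|$ is moderate. ∎

Write $\theta=(X,y)$, with norm $\|X\|+\max_l|y_l|$. Let $\Phi_\mu(\theta)$ be the left side minus the right side of (3) or (4). It is a linear functional of $p$, and we give it the norm dual to $\|\cdot\|$.

For the measure $\mu_{X_Q}$, the point $\theta_Q=(X_Q,y^{\rm ref})$ is an exact solution. The derivative $\Lambda$ of $\Phi$ there sends $(u,\eta)$ to the functional
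$$p\ \longmapsto\ -\int\frac{q\,u}{W}\,d\nu-\sum_lb_l\,q(t_l)\,\eta_l ,$$
where $q=p'$ in the marginal case and $q=2p$ in the spectral case. In both cases $q$ ranges over $P_{2L}$.

Taking $q=p_Lr$, with $r$ from Lemma A.1, recovers $u(t_0)$ for any $t_0\in I$. Taking $q=\ell_l$ then recovers $\eta_l$. So $\Lambda$ is invertible and $\|\Lambda^{-1}\|$ is moderate.

### A.2 The nonlinear problem

Let $\mu$ be at distance $\delta$ from $\mu_{X_Q}$, and let $\|\theta-\theta_Q\|\le\rho$. Suppose that $\rho$ and $\delta$ are below a suitable negative power of $L$. Then the side conditions for regularity hold. In particular, in the marginal case $X'$ is bounded below on the real $\epsilon$-neighborhood of $I$, and the image of that neighborhood contains the support of $\mu$.

For $\|p\|\le1$, the integrands $p\circ X^{-1}$ and $pX^{-2}$ have moderate derivatives up to order two, jointly in $X$ and the integration variable. The terms involving $y$ have moderate derivatives too. Hence, for some $K$,
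$$\|\Lambda^{-1}\Phi_\mu(\theta_Q)\|\le L^K\delta,\qquad\|\Lambda^{-1}\partial_\theta\Phi_\mu(\theta)-\mathrm{Id}\|\le L^K(\rho+\delta).$$

Fix $\rho=L^{-K_1}$ with $K_1$ large, and let $\delta\le L^{-K_2}$ with $K_2$ larger still. Then $\theta\mapsto\theta-\Lambda^{-1}\Phi_\mu(\theta)$ is a contraction of the $\rho$-ball about $\theta_Q$. So the ball contains exactly one solution. It is regular, it depends continuously on $\mu$, and
$$\|\theta-\theta_Q\|\le2L^K\delta\le\rho/2. \tag{7}$$
The distance from $\mu_Q$ to $\mu_{X_Q}$ is $O(L^{-s})$ for every $s$. So this covers every $\mu$ within $L^{-C}$ of $\mu_Q$, once $C>K_2$ and $L$ is large.

The solution does not depend on the choice of $Q$. Indeed, $\|Q_1-Q_2\|$ is bounded by a constant times a fixed positive power of the distance between $\mu_{Q_1}$ and $\mu_{Q_2}$. In the marginal case the two quantities are equal. In the spectral case, $h=Q_1^2-Q_2^2$ is bounded in $C^1$, so (2) gives
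$$c_1\|h\|^{2+\beta}\le\int h^2\,d\nu=\int h\,d(\mu_{Q_1}-\mu_{Q_2}).$$
Thus, for $C$ large, any two admissible centers are within $\rho/2$ of each other. By (7) and uniqueness, they give the same solution. This proves (i).

Next, $\hat p-p$ is the combination of the $\ell_l$ with coefficients $p(y_l)-p(t_l)$ in the marginal case and $(y_l-1)p(t_l)$ in the spectral case. By (7), the map $p\mapsto\hat p$ is within a moderate multiple of $\delta$ of the identity. Together with (7), this proves (ii).

For (iii), let $Y=\sum_kT_k(x^*)q_k$, and let $x^*$ be close to $\mu_{Q^*}$. The same estimates show that $(Y,y)$ is within a moderate multiple of $L^{-C'}$ of $\theta_{Q^*}$. They also show that the measure of $Y\cdot w$ is that close to $\mu_{Q^*}$. The pair $(Y,y)$ solves the equations for $Y\cdot w$. For $C'$ large it is therefore the solution given by (i). Since $\hat Y=\sum_kT_k(x^*)p_k$, the claim follows. ∎

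## Appendix B: Commuting Hessians

We prove Proposition 5.2. The Hessian of a pooled feature is an infinite symmetric banded matrix $A=(A_{mn})$. Its entries are analytic functions of finitely many samples, and such functions form an integral domain. The entries satisfy $A_{m+k,n+k}=A_{mn}\circ S^k$, and the tensor $C^A_{kmn}=\partial_kA_{mn}$ is symmetric.

Order $\mathbb Z^d$ lexicographically. The *reach* of $A\neq0$ is the largest $a\ge0$ with $A_{a0}\ne0$. Let $V$ be the span of the given Hessians and the identity, which is the Hessian of half the energy. All elements of $V$ commute.

If every element of $V$ is diagonal, each gradient field depends on $x_0$ only, which is (a). If $\dim V\le2$, we have (c). Assume that neither holds.

We will use that a quotient of two entries which is invariant under a nonzero shift is constant. This holds because a high power of the shift moves it to a disjoint set of variables.

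*Non-scalar elements have positive reach.* Let $B\in V$ have reach $b>0$, and let $A\in V$ be diagonal. Commutation gives $(A_{bb}-A_{00})B_{b0}=0$. So $A_{00}$ is constant and $A$ is scalar.

*Equal reaches can be separated.* Let $A$ and $B$ have the same reach $a>0$. The $(2a,0)$ entry of $AB=BA$ reads $A_{2a,a}B_{a0}=B_{2a,a}A_{a0}$. So $A_{a0}/B_{a0}$ is constant, and subtracting a multiple of $B$ lowers the reach of $A$.

Since $\dim V\ge3$, every non-scalar element of $V$ therefore lies in the span of two elements $A,B$ with reaches $0<a<b$. It remains to show that such $A$ and $B$ are constant.

Let $A_i$ and $B_i$ denote the action of $A$ and $B$ on the $i$-th index of a three-index tensor. These six operators commute. Differentiating $AB=BA$ and using the symmetry of $C^A$ and $C^B$, we get
$$(B_2-B_3)C^A=(A_2-A_3)C^B,\qquad(B_1-B_2)C^A=(A_1-A_2)C^B .$$
These are Codazzi-type relations. They imply that both tensors are annihilated by
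$$\Delta=(A_1-A_2)(B_2-B_3)-(A_2-A_3)(B_1-B_2)=\sum_{i\ne j}\pm A_iB_j .$$

Suppose that one of them, $C$, is nonzero. Its nonzero entries have bounded index differences. Choose $C_{kmn}\ne0$ with $k-n$ maximal and, subject to that, with $k-m$ maximal. We evaluate $\Delta C$ at $(k+b,\,m,\,n-a)$.

A term $A_iB_j$ contributes only if it lowers the difference between the first and third indices by $a+b$. Because $a>0$, both factors must act on those two indices, with their full reach. The term $A_1B_3$ then involves $C_{k+b-a,\,m,\,n+b-a}$, which vanishes by the second maximality condition. Only $A_3B_1$ remains, so
$$0=(\Delta C)_{k+b,\,m,\,n-a}=B_{k+b,k}\,A_{n-a,n}\,C_{kmn}\ne0 .$$
This contradiction shows that $C^A=C^B=0$. ∎

## Appendix C: Finite-Rank Perturbations

We prove Proposition 5.3 by constructing an intertwining operator. The division step is the usual exactness argument for a Koszul complex.

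Let $z_i$ act on $\mathcal H_0$ as $D_i$. By hypothesis $\mathcal H_0$ is a torsion-free $\mathbb R[z_1,z_2]$-module. So it embeds in the vector space $\widehat{\mathcal H}$ obtained by extending scalars to $\mathbb R(z_1,z_2)$.

For a linear map $F:\mathcal H\to\widehat{\mathcal H}$, put $\delta_iF=z_iF-FH_i$. The operations $\delta_1$ and $\delta_2$ commute. Let $\Pi_0$ be the orthogonal projection onto $\mathcal H_0$. Then
$$K_i:=\delta_i\Pi_0=\Pi_0(D_i-H_i)$$
has finite rank, and $\delta_1K_2=\delta_2K_1$.

Choose a basis of the $\mathbb R(z_1,z_2)$-span of the ranges of the $K_i$, and divide it by a common denominator. This gives independent vectors $e_1,\dots,e_s$ such that both $K_i$ are finite sums of maps
$$v\longmapsto\langle v,a\rangle\,z_1^jz_2^k\,e_l,\qquad a\in\mathcal H .$$
On nonzero sums of this kind, $\delta_i$ raises the degree in $z_i$ by exactly one.

Since $z_1G=\delta_1G+GH_1$, induction on the degree gives $K_1=\delta_1F+R$, where $F$ and $R$ are such sums and $R$ does not involve $z_1$. Then
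$$\delta_1(K_2-\delta_2F)=\delta_2R .$$
The right side does not involve $z_1$, so $K_2=\delta_2F$. Hence $\delta_2R=0$, and so $R=0$. Therefore $J=\Pi_0-F$ satisfies $JH_i=z_iJ$.

If $H_1v=\lambda v$, then $(z_1-\lambda)Jv=0$. So $J$ annihilates every eigenvector of $H_1$.

Next we show that $J$ takes values in $\mathcal H_0$. The subspace $Y=J^{-1}(\mathcal H_0)$ is invariant under $H_1$. It contains $\ker F$, so it is closed and has finite codimension. Its orthogonal complement is then spanned by eigenvectors of $H_1$. These lie in $\ker J\subset Y$, so $Y=\mathcal H$.

Thus $J:\mathcal H\to\mathcal H_0$ is a bounded finite-rank perturbation of $\Pi_0$, and it is Fredholm of index one. Its range is invariant under $D_1$, so the orthogonal complement of the range in $\mathcal H_0$ is spanned by eigenvectors of $D_1$. By hypothesis there are none. So $J$ is onto and $\dim\ker J=1$. Since $\ker H_1\subset\ker J$, the proposition follows. ∎

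## Appendix D: A Common Filter

Let $\sigma_1,\dots,\sigma_M$ be pairwise algebraically dependent real even trigonometric polynomials. We show that they are polynomials in one such function. We may assume that not all are constant, so they generate a field of transcendence degree one. This field lies in $\mathbb R(\tan\frac{\xi_1}2,\dots,\tan\frac{\xi_d}2)$.

The generalized Lüroth theorem states that an intermediate field of transcendence degree one in a purely transcendental extension is generated by one element [12, Sec. 1.2]. So $\sigma_i=r_i(\tau)$, where the $r_i$ are real rational functions and $\tau$ is a quotient of real even trigonometric polynomials.

Choose $k\in\mathbb Z^d$ such that $j\mapsto j\cdot k$ is injective on the finitely many frequencies involved. On the line $\xi=sk$, each $\sigma_i$ is a polynomial in $c=\cos s$, and $\tau$ is a nonconstant rational function of $c$. After a real Möbius change of $\tau$, we may assume that $\tau\to\infty$ as $c\to\infty$.

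A finite pole of $r_i$ would then be attained by $\tau$ at a finite complex value of $c$. That would give a pole of the polynomial $\sigma_i$. So all the $r_i$ are polynomials.

One of them is nonconstant, so $\tau$ is integral over the ring of Laurent polynomials in $e^{i\xi_1},\dots,e^{i\xi_d}$. This ring is integrally closed. Hence $\tau$ is a real even trigonometric polynomial. ∎

## References

[1] E. Martínez-Enríquez, M. d. M. González and J. Portilla, "Deterministic decoupling of global features and its application to data analysis," arXiv:2207.02132, 2022.

[2] J. Portilla and E. P. Simoncelli, "A parametric texture model based on joint statistics of complex wavelet coefficients," *Int. J. Comput. Vis.*, vol. 40, 2000.

[3] J. R. M. Hosking, "L-moments: analysis and estimation of distributions using linear combinations of order statistics," *J. Roy. Statist. Soc. B*, vol. 52, 1990.

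[4] B. Dubrovin, "Geometry of 2D topological field theories," in *Integrable Systems and Quantum Groups*, Lecture Notes in Math., vol. 1620, Springer, 1996.

[5] A. I. Fleishman, "A method for simulating non-normal distributions," *Psychometrika*, vol. 43, 1978.

[6] E. V. Ferapontov, "Surfaces with flat normal bundle: an explicit construction," arXiv:math/9805012, 1998.

[7] M. Dajczer, L. Florit and R. Tojeiro, "The vectorial Ribaucour transformation for submanifolds and applications," arXiv:math/0508217, 2005.

[8] J. T. Ferguson and I. A. B. Strachan, "Logarithmic deformations of the rational superpotential/Landau–Ginzburg construction of solutions of the WDVV equations," arXiv:math-ph/0605078, 2006.

[9] D. Voiculescu, "Some results on norm-ideal perturbations of Hilbert space operators," *J. Operator Theory*, vol. 2, 1979.

[10] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

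[11] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge Univ. Press, 1998.

[12] A. Schinzel, *Polynomials with Special Regard to Reducibility*, Cambridge Univ. Press, 2000.
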